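# The Critical Network Dimension of the Distributed Modified Newton–Raphson Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which networks the distributed continuous-time modified Newton–Raphson algorithm of Moradian and Kia keeps the transient error of every agent bounded independently of the network size. On grids, the answer changes between dimensions two and three. In dimensions one and two, the overshoot is bounded for every condition number $\kappa$ of the local costs. In each dimension $D\ge3$ it is unbounded above a finite critical condition number $\kappa_D$, and $\kappa_D-1$ is of exact order $D^{-1/2}$. Over all networks of $N$ agents, the worst overshoot is $N^{\Theta(\delta^2)}$, where $\delta=(\kappa-1)/(\kappa+1)$. The lower bounds need only two decision variables.

## 1 Introduction

Let $N$ agents communicate over a connected undirected graph $\mathcal G$, and let agent $i$ hold a strongly convex cost $f^i:\mathbb R^d\to\mathbb R$ with gradient $g^i$ and Hessian $H^i$. The agents seek

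$$x^\star=\arg\min_{x\in\mathbb R^d}\sum\nolimits_{i=1}^Nf^i(x).\tag{1}$$

Newton–Raphson consensus [2] and its successors, such as [3], solve (1) by tracking the total Hessian. Other methods avoid this expense by inverting only local Hessians [1,4,5]. Among them is the distributed Hessian inverse sum optimization (HISO) algorithm of Moradian and Kia [1],

$$\begin{aligned}
z^i&=g^i(x^i)+v^i,\qquad \textstyle\sum_iv^i(0)=0,\\
\dot v^i&=-\textstyle\sum_ja_{ij}\operatorname{sgn}(z^i-z^j)+\sum_ja_{ij}(x^i-x^j),\\
\dot x^i&=-H^i(x^i)^{-1}\big(z^i+\textstyle\sum_ja_{ij}(x^i-x^j)\big).
\end{aligned}\tag{2}$$

They prove that (2) converges, and they argue that continuous-time algorithms must be compared at equal maximum control effort. It is therefore natural to ask whether the error and the effort of each agent stay bounded as the network grows.

For $d=1$ the maximum principle says yes. For $d\ge2$ the inverse Hessians rotate the consensus force, and that principle fails. The best earlier estimate we know follows from the analysis of Lu and Tang [4], whose zero-gradient-sum flow is (2) with $z\equiv0$. It allows the largest error to grow by a factor $\sqrt{\kappa N}$.

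The dimension of a network is known to govern the noise response of linear consensus, where low dimension is the harmful case [6]. The work closest to ours concerns parabolic systems. These can be regular under small ellipticity ratios [7] or under structural assumptions in the plane [8], and they can develop self-similar singularities [9,10]. In [10] the coefficients are chosen to fit a prescribed solution and may vary freely in time. In (2) the diffusion is fixed, and each agent's coefficient must be the Hessian of one fixed convex function.

In this paper we show that (2) has bounded overshoot on $D$-dimensional grids for all $\kappa$ if and only if $D\le2$. For $D\ge3$ we locate the critical condition number at $1+\Theta(D^{-1/2})$. On arbitrary graphs we replace the exponent $1/2$ of $N$ by $\delta^2/4$, and we show that this exponent is optimal up to an absolute factor.

## 2 Preliminaries

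We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of signals in $L^2(\mathbb R)$. A hat denotes the unitary Fourier transform in time. The adjacency weights are $a_{ij}\in\{0,1\}$, the Laplacian is $(Lx)^i=\sum_ja_{ij}(x^i-x^j)$, and $\mathbb 1_o$ is the indicator of node $o$. The grid $\mathcal G_n^D$ has nodes $\{-n,\dots,n\}^D$ and nearest-neighbor edges. Positive constants $c,C$ may change from line to line. They never depend on $N$, $n$, $d$ or the time horizon.

**Assumption 2.1.** Each $f^i$ is $C^2$, and $\underline mI\le H^i\le\bar mI$ with $\underline m>0$.

We put $\kappa=\bar m/\underline m$, $\delta=(\kappa-1)/(\kappa+1)$ and $h=(\underline m+\bar m)/2$.

We use two extension theorems, both found in [11]. Given $\varphi:E\to\mathbb R$ and $Y:E\to\mathbb R^2$ on a set $E\subset\mathbb R^2$, let
$$B(x,x')=\varphi(x')-\varphi(x)-Y(x)\cdot(x'-x).$$

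- (Whitney–Glaeser.) If $Y$ is $\mu$-Lipschitz and $|B(x,x')|\le\mu|x-x'|^2$, then $\varphi$ extends to $\mathbb R^2$ with a $C\mu$-Lipschitz gradient equal to $Y$ on $E$. Here $C$ is absolute.
- If $B(x,x')\ge|Y(x)-Y(x')|^2/(2\mu)$, then $\varphi$ has a convex extension with a $\mu$-Lipschitz gradient equal to $Y$ on $E$.

A curve is *$\Lambda$-chord-arc* if any two of its points are joined by a subarc of length at most $\Lambda$ times their distance. Every compact simple regular $C^1$ arc has this property for some $\Lambda$.

**Lemma 2.1** (Prescribing a gradient along a curve). *Let $E\subset\mathbb R^2$ be a compact simple $\Lambda$-chord-arc curve, and let $Y:E\to\mathbb R^2$ be $\mu$-Lipschitz in arc length. If $E$ is a closed curve, assume $\oint Y\cdot dx=0$. Let $\varphi=\int Y\cdot dx$.*

*(a) $Y$ extends to a $C\Lambda^2\mu$-Lipschitz gradient field.*

*(b) If $B(x,x')\ge c|x-x'|^2$ on $E$, then $Y$ extends to the Lipschitz gradient of a strongly convex function.*

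*Proof.* Integration along the short subarc gives $|Y(x)-Y(x')|\le\Lambda\mu|x-x'|$ and $|B(x,x')|\le\Lambda^2\mu|x-x'|^2$. The first extension theorem then gives (a). For (b), apply the second theorem to $\varphi-\frac c2|x|^2$ and $Y-cx$, and add the quadratic back. ∎

We also use the Stein–Weiss theorem [12]. It states that an operator with norm at most $1$ on $\ell^2$ and at most $A$ on the weighted space $\ell^2(\psi)$ has norm at most $A^q$ on $\ell^2(\psi^q)$ for $0<q<1$.

## 3 Problem Definition

Solutions of (2) are understood in the sense of Filippov. They satisfy $\dot z^i=-z^i-\sum_ja_{ij}\operatorname{sgn}(z^i-z^j)$. The edge terms are antisymmetric, so $\sum_i(\mathrm e^t|z^i_l|-b)_+^2$ is nonincreasing for each coordinate $l$ and each $b\ge0$. The errors $e^i=x^i-x^\star$ therefore obey

$$H^i\dot e^i=-(Le)^i-z^i,\qquad |z^i(t)|\le Z\mathrm e^{-t},\qquad Z^2=\sum\nolimits_l\max_i|z^i_l(0)|^2.\tag{3}$$

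We measure the initial condition by $R=\max_i|e^i(0)|+Z/\underline m$. If every agent starts at its own minimizer with $v^i(0)=0$, then $z\equiv0$ and $R$ is the largest initial error. All our lower bounds use this initialization.

The *overshoot* of a graph and the *critical condition number* of a dimension are

$$\Gamma(\mathcal G,\kappa)=\sup\ \sup_{i,t}\frac{|e^i(t)|}{R},\qquad \kappa_D=\sup\{\kappa\ge1:\ \sup_n\Gamma(\mathcal G_n^D,\kappa)<\infty\}.$$

The first supremum runs over all $d$, all costs satisfying Assumption 2.1 with ratio $\kappa$, and all solutions with $R>0$. Our problem is to find $\kappa_D$ and the worst growth of $\Gamma$ with $N$. Both upper bounds start from the following lemma, which is related to the duality estimates of [13].

**Lemma 3.1** (Localization in time). *Fix $T>0$ and let $\theta=T/h$. Set $u^i(t)=t\mathrm e^{-t}e^i(Tt)$ for $t\ge0$ and $u^i(t)=0$ for $t<0$. Then $\dot u^i\in L^2$ and*

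$$(I+K^i)\dot u^i+u^i+\theta(Lu)^i=F^i,\qquad \|u^i\|+\|F^i\|\le C\sqrt\kappa R,\tag{4}$$

*where each matrix $K^i(t)$ has norm at most $\delta$.*

*Proof.* Following [4], let $V^i=f^i(x^\star)-f^i(x^i)+g^i(x^i)\cdot e^i$. With $w^i=|e^i|^2$, we have $\underline mw^i\le2V^i\le\bar mw^i$. By (3),
$$2\dot V^i=2e^i\cdot H^i\dot e^i\le-(Lw)^i+2Z\mathrm e^{-t}|e^i|.$$

Fix a node $o$, and let $s=1/T$ and $\phi=\underline ms(\underline msI+L)^{-1}\mathbb 1_o$. This is a probability vector with $L\phi=\underline ms(\mathbb 1_o-\phi)$. Hence $V=\frac2{\underline m}\sum_i\phi_iV^i$ satisfies
$$\dot V\le sV-sw^o+2(Z/\underline m)\mathrm e^{-t}\sqrt V.$$
For $\Theta(t)=\mathrm e^{-st}V+s\int_0^t\mathrm e^{-s\tau}w^o\,d\tau$, this gives $\dot\Theta\le2(Z/\underline m)\mathrm e^{-t}\sqrt\Theta$. Thus $\sqrt\Theta\le\sqrt\kappa R$, and

$$\int_0^\infty\mathrm e^{-t}|e^o(Tt)|^2dt\le\kappa R^2.\tag{5}$$

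Let $\chi=t\mathrm e^{-t}$. For $t\ge0$, the equation in (4) holds with $K^i=H^i(x^i(Tt))/h-I$ and
$$F^i=\dot\chi(I+K^i)e^i(Tt)+u^i-\theta\chi z^i(Tt).$$
Since $\chi^2+\dot\chi^2\le C\mathrm e^{-t}$, (5) bounds the first two terms. Since $\chi^2\le t$, the last term has norm at most $Z/(2h)$. The equation then gives $\dot u^i\in L^2$. ∎

Lemma 3.1 leads to a bound on every graph. The proof combines Kaplan's Hilbert-transform test function [14] with a two-point inequality of Liskevich and Perelmuter [15], whose proof we include.

**Theorem 3.1** (Overshoot on arbitrary graphs). *For $\kappa>1$, every connected graph on $N$ nodes satisfies $\Gamma(\mathcal G,\kappa)\le C_\kappa N^{\delta^2/4}$.*

*Proof.* Since $(p-1)(p+2)>p^2$ for $p>2$, we can choose $p$ slightly larger than $4/\delta^2-2$ so that
$$\frac1{p+2}<\frac{\delta^2}4<\frac{p-1}{p^2}.$$
Put $\tau=2\sqrt{p-1}/(p-2)$. The second inequality says that $\tau>\delta\sqrt{1+\tau^2}$.

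Let $|\partial|$ be the Fourier multiplier $|\omega|$, and define
$$\zeta^i=|\partial|u^i+\tau\dot u^i,\qquad b_i=\langle|\partial|u^i,u^i\rangle^{1/2}.$$
The signals $|\partial|u^i$ and $\dot u^i$ are orthogonal and have equal norms. Therefore
$$\langle\zeta^i,(I+K^i)\dot u^i\rangle\ge\big(\tau-\delta\sqrt{1+\tau^2}\big)\|\dot u^i\|^2.$$
Testing (4) with $\zeta^i$ and using Young's inequality gives

$$c\|\dot u^i\|^2+\theta\langle\zeta^i,(Lu)^i\rangle\le CR^2.\tag{6}$$

We claim that $\sum_ib_i^{p-2}\langle\zeta^i,(Lu)^i\rangle\ge0$. The edge $\{i,j\}$ contributes
$$b_i^p+b_j^p-(b_i^{p-2}+b_j^{p-2})c_{ij}-\tau(b_i^{p-2}-b_j^{p-2})s_{ij},$$
where $c_{ij}=\langle|\partial|u^i,u^j\rangle$ and $s_{ij}=\langle\dot u^i,u^j\rangle$. For every angle $\vartheta$, the multiplier $|\omega|\cos\vartheta+\mathrm i\omega\sin\vartheta$ has modulus $|\omega|$. Hence $c_{ij}^2+s_{ij}^2\le b_i^2b_j^2$.

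The case $b_ib_j=0$ is immediate. Otherwise, scale so that $b_i=\mathrm e^y$ and $b_j=\mathrm e^{-y}$. It suffices to show
$$\cosh^2py-\cosh^2(p-2)y\ge\tau^2\sinh^2(p-2)y.$$
The function $S(y)=\sinh y/y=\frac12\int_{-1}^1\mathrm e^{y\xi}d\xi$ is even and log-convex. The left side equals $4(p-1)y^2S((2p-2)y)S(-2y)$. This is at least $4(p-1)y^2S((p-2)y)^2$, which equals the right side. The claim follows.

Multiply (6) by $b_i^{p-2}$ and sum. Since $b_i^4\le\|u^i\|^2\|\dot u^i\|^2\le CR^2\|\dot u^i\|^2$, we obtain $\sum_ib_i^{p+2}\le CR^4\sum_ib_i^{p-2}$. Hölder's inequality then gives $\max_ib_i\le CRN^{1/(p+2)}$.

Testing (4) with $\dot u^i$ and summing gives $\sum_i\|\dot u^i\|^2\le CNR^2$. Finally, split the Fourier inversion integral at $|\omega|=1$ and $|\omega|=N$. Cauchy–Schwarz yields
$$|u^i(1)|\le C\big(\|u^i\|+\sqrt{\ln N}\,b_i+N^{-1/2}\|\dot u^i\|\big)\le CRN^{\delta^2/4}.$$
Since $e^i(T)=\mathrm e\,u^i(1)$ and $T$ is arbitrary, the theorem follows. ∎

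## 4 Distributed HISO Algorithm on Grids

We first show when the dependence on $N$ disappears. In the next lemma, $L$ is the Laplacian of $\mathbb Z^D$, and

$$P_t=\mathrm e^{-t(I+\theta L)},\quad J_\sigma=\int_0^\infty\sigma\mathrm e^{-\sigma t}P_t\,dt,\quad \mathcal T_\omega=\mathrm i\omega(\mathrm i\omega+I+\theta L)^{-1}.$$

These operators are convolutions with summable symmetric kernels. Put $\eta=(D+1)^{-1/2}$ and
$$M_D=(D+2)(1+1/D)^D<\mathrm e(D+2).$$

**Lemma 4.1** (A pointwise resolvent bound). *For bounded $y:\mathbb Z^D\to\mathbb C^d$ and $\omega\ne0$, we have $|\mathcal T_\omega y|^2\le M_D\,J_{\eta|\omega|}|y|^2$ at every node.*

*Proof.* Let $\nabla_sy=y(\cdot+s)-y$ for the $2D$ unit vectors $s$ of $\mathbb Z^D$. These operators commute with one another and with $L$, and
$$\frac d{d\tau}\,\mathrm e^{-\tau L}|\mathrm e^{-(t-\tau)L}y|^2=\sum_s\mathrm e^{-\tau L}|\mathrm e^{-(t-\tau)L}\nabla_sy|^2.$$
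Iterate this identity and sum the Taylor series at $\tau=0$, which converges because $L$ is bounded. The result is the Poisson variance expansion (cf. [16])
$$\mathrm e^{-tL}|y|^2=\sum_{k\in\mathbb N_0^{2D}}\frac{t^{|k|}}{k!}|\nabla^k\mathrm e^{-tL}y|^2.$$

With $s_1,\dots,s_D$ the coordinate vectors, $L=\sum_l\nabla_{s_l}\nabla_{-s_l}$. Hence
$$\mathrm e^{\mathrm i\eta tL}=\sum_{k\in\mathbb N_0^D}(\mathrm i\eta)^{|k|}\frac{t^{|k|}}{k!}\nabla^{(k,k)}.$$
Put $\zeta=1-\mathrm i\eta$. Cauchy–Schwarz and the terms $(k,k)$ of the expansion give
$$|\mathrm e^{-t\zeta L}y|^2\le(1-\eta^2)^{-D}\mathrm e^{-tL}|y|^2.$$

For $\omega>0$ we have $\mathcal T_\omega=\mathrm i\omega\zeta\int_0^\infty\mathrm e^{-t\zeta(\mathrm i\omega+I+\theta L)}dt$. Therefore
$$|\mathcal T_\omega y|\le\frac{|\zeta|}{\eta(1-\eta^2)^{D/2}}\int_0^\infty\eta\omega\,\mathrm e^{-\eta\omega t}(P_t|y|^2)^{1/2}dt.$$
The prefactor equals $\sqrt{M_D}$, and Jensen's inequality gives the claim. The case $\omega<0$ follows by conjugation. ∎

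**Theorem 4.1** (Size-independent overshoot). *If $D\le2$ or $\delta^2M_D<1$, then $\sup_n\Gamma(\mathcal G_n^D,\kappa)<\infty$.*

*Proof.* Reflect the grid repeatedly in the hyperplanes at $\pm(n+\frac12)$. This turns (4) into a periodic system on $\mathbb Z^D$. Translate the agent of interest to the origin. When $D=1$, extend the system constantly in a second coordinate, which reduces this case to $D=2$.

Suppose that we have a summable weight $w>0$ and constants $\rho<1$, $0<b<1$ and $C$, independent of $\theta$, such that for all $\omega\neq0$

$$\delta\|\mathcal T_\omega\|_{\ell^2(w)}\le\rho,\qquad \Big(\sum\nolimits_iw_i\Big)|(\mathcal T_\omega y)^0|^2\le C|\omega|^b\sum\nolimits_iw_i|y^i|^2.\tag{7}$$

Take $y=F-K\dot u$. Then (4) reads $\mathrm i\omega\hat u=\mathcal T_\omega\hat y$. By Plancherel's theorem and the first part of (7),
$$\sum_iw_i\|y^i\|^2\le(1-\rho)^{-2}\sum_iw_i\|F^i\|^2\le CR^2\sum_iw_i.$$
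The second part of (7) and the bound on $\|u^0\|$ now give $\int(1+|\omega|^{2-b})|\hat u^0|^2d\omega\le CR^2$. Since $2-b>1$, Fourier inversion yields $|u^0(1)|\le CR$. So it is enough to construct $w$.

For $0<\beta<1$, let $\psi=\int_0^\infty t^{\beta-1}P_t\mathbb 1_0\,dt$. Its total mass depends only on $\beta$. Chebyshev's integral inequality for oppositely ordered functions gives
$$\int_0^t\sigma\mathrm e^{-\sigma\tau}(t-\tau)^{\beta-1}d\tau\le t^{\beta-1}/\beta,$$
so $J_\sigma\psi\le\psi/\beta$. Also $\sigma\mathrm e^{-\sigma t}\le\sigma^\beta t^{\beta-1}$, so $J_\sigma\mathbb 1_0\le\sigma^\beta\psi$. Lemma 4.1 therefore implies

$$\|\mathcal T_\omega\|_{\ell^2(\psi)}^2\le M_D/\beta,\qquad|(\mathcal T_\omega y)^0|^2\le M_D|\omega|^\beta\sum\nolimits_i\psi_i|y^i|^2.\tag{8}$$

If $\delta^2M_D<1$, then (7) holds with $w=\psi$ and $b=\beta\in(\delta^2M_D,1)$.

Now let $D=2$, with $\kappa$ arbitrary. If $\theta\le1$, Grönwall's inequality applied to (3) gives $|e^i(T)|\le\mathrm e^{8\kappa}R$. So assume $\theta\ge1$. Take $\beta=\frac12$ and $w=\psi^q$, where $q\in(0,1)$ satisfies $\delta(2M_2)^{q/2}<1$. Since $\mathcal T_\omega$ is a contraction on $\ell^2$, the Stein–Weiss theorem gives the first part of (7).

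Let $k$ be the kernel of $\mathcal T_\omega$. By (8), $\sum_i|k_i|^2/\psi_i\le M_2|\omega|^{1/2}$. The symbol of $L$ is at least $c|\xi|^2$ on $[-\pi,\pi]^2$, so
$$\sum_i|k_i|^2\le\int_{\mathbb R^2}\frac{\omega^2\,d\xi}{\omega^2+c\theta^2|\xi|^4}=\frac{C|\omega|}\theta.$$
Hölder's inequality combines these into

$$\sum\nolimits_i|k_i|^2/w_i\le C|\omega|^{1-q/2}\theta^{q-1}.\tag{9}$$

With $\mu=1/(2\sqrt\theta)$, each coordinate $l$ satisfies
$$\sum_i(P_t\mathbb 1_0)_i\,\mathrm e^{\pm\mu i_l}=\mathrm e^{-t+2\theta t(\cosh\mu-1)}\le\mathrm e^{-t/2}.$$
Thus $\sum_i\psi_i\mathrm e^{\mu|i|_\infty}\le C$. By Hölder's inequality again,
$$\sum_iw_i\le C\Big(\sum_i\mathrm e^{-q\mu|i|_\infty/(1-q)}\Big)^{1-q}\le C\theta^{1-q}.$$
Together with (9), this gives the second part of (7) with $b=1-q/2$. ∎

For the converse, we prescribe a wave that focuses at the center of the grid and then find costs that produce it. The Euclidean Laplacian acts on functions of $r=|\xi|^2/(2D)$ as $\mathcal L=\partial_r+\frac{2r}D\partial_r^2$.

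A *focusing profile* of order $\alpha>0$ and ratio $\kappa_0$ in dimension $D$ is a smooth map $G:\{r\ge0,\ t\le0\}\setminus\{0\}\to\mathbb R^2$ with the following properties.

1. $G$ is homogeneous of degree $-\alpha$, and $G_t$ never vanishes.
2. The path $t\mapsto G(1,t)$, completed by its limit $0$ at $t=-\infty$, is a simple regular $C^1$ arc.
3. $\partial_t\nabla\Phi(G(1,t))=\mathcal LG(1,t)$ for some $m$-strongly convex $\Phi$ with $\kappa_0m$-Lipschitz gradient.

**Lemma 4.2** (From a profile to a finite grid). *If such a profile exists, then for each $\kappa>\kappa_0$ we have $\Gamma(\mathcal G_n^D,\kappa)\ge cn^\alpha$ for all large $n$. The bound is attained with $d=2$ and smooth costs.*

*Proof.* The function $\Phi_r(x)=r^{-2\alpha}\Phi(r^\alpha x)$ has the same curvature bounds as $\Phi$. By homogeneity, $\partial_t\nabla\Phi_r(G(r,t))=\mathcal LG(r,t)$.

For $i\in\mathbb Z^D$, put $r_i=1+|i|^2/(2D)$ and $X^i(t)=G(r_i,t)$, where $-T\le t\le-t_0$. The lattice neighbors $j$ of $i$ satisfy
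$$\sum_j(r_j-r_i)=1,\qquad\frac12\sum_j(r_j-r_i)^2=\frac{2r_i}D+O(1),\qquad|r_j-r_i|\le C\sqrt{r_i}.$$
With $\varrho=r_i+|t|$, homogeneity gives $|\partial_r^kG|\le C\varrho^{-\alpha-k}$ for $k\le3$, and $|G_t|\ge c\varrho^{-\alpha-1}$. For large $t_0$, Taylor's formula then yields
$$\sum_j(X^j-X^i)=\frac d{dt}\nabla\Phi_{r_i}(X^i)+\varepsilon^i,\qquad|\varepsilon^i|\le Ct_0^{-1/2}|\dot X^i|.$$

Each path $X^i$ is a dilated subarc of one fixed chord-arc curve. By Lemma 2.1(a), $\varepsilon^i=\frac d{dt}\nabla\varphi^i(X^i)$ for some $\varphi^i$ with $Ct_0^{-1/2}$-Lipschitz gradient. Let $f^i$ be $\Phi_{r_i}+\varphi^i$ plus the linear term that makes $X^i(-T)$ its minimizer. Fix $t_0$, independently of $T$, so large that the $f^i$ have common curvature bounds $\underline m,\bar m$ with $\bar m/\underline m\le\kappa$.

Now $X$ solves $\frac d{dt}g^i(X^i)=-(LX)^i$ on $\mathbb Z^D$. Let $x$ solve the same equation on $\mathcal G_n^D$, with $x^i(-T)=X^i(-T)$. This is a Lipschitz system in the variables $g^i(x^i)$.

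Put $A=4D/\underline m$ and $E_k(t)=\max_{|i|_\infty\le k}|x^i-X^i|$. Grönwall's inequality gives $E_n\le C\mathrm e^{AT}$. For $k<n$ the two systems have the same equations, so $E_k(t)\le A\int_{-T}^tE_{k+1}$. Choosing $T=n/(10A)$, we get
$$E_0\le C\mathrm e^{AT}(AT)^n/n!\longrightarrow0.$$

Hence $x^0(-t_0)\to G(1,-t_0)\ne0$. All local minimizers have norm at most $CT^{-\alpha}$, so $|x^\star|\le\kappa CT^{-\alpha}$ and $R\le Cn^{-\alpha}$. The overshoot is thus at least $cn^\alpha$.

Finally, mollify the costs. This preserves their curvature bounds and, for fixed $n$, changes the minimizers and trajectories arbitrarily little. After a time shift, the mollified system is (2) with $z\equiv0$. ∎

We construct two profiles. In the first, each agent moves outward along a ray, turns, and heads back toward the origin.

**Lemma 4.3** (Focusing in three dimensions). *A focusing profile exists for $D=3$.*

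*Proof.* We seek $G=r^{-\alpha}W(s)$ with $s=\ln(r/|t|)$. Then
$$\mathcal LG=\tfrac13r^{-\alpha-1}\mathcal FW,\qquad\mathcal F=(\partial_s-\alpha)(2\partial_s+1-2\alpha).$$
Property 3 becomes $\frac d{ds}\nabla\Phi(W)=\frac13\mathrm e^{-s}\mathcal FW$.

*The path.* Take the polygonal line with vertices
$$(0,0),\quad(8,0),\quad(10,2),\quad(9,4),\quad0.95\,(9,4).$$
Its first edge points away from the origin, and its last edge points toward it. Each turn is less than $90^\circ$. In the direction of any edge, all later vertices lie strictly beyond the end of that edge. Rounding the corners slightly gives a smooth unit-speed arc $\gamma:[0,\ell]\to\mathbb R^2$ with

$$\gamma'(\sigma)\cdot(\gamma(\tilde\sigma)-\gamma(\sigma))\ge c(\tilde\sigma-\sigma)\qquad(\sigma<\tilde\sigma).\tag{10}$$

For nearby parameters, (10) follows from the bound on the turns. For the others, it follows by continuity from the strict inequalities for the polygonal line. Fix $0<\sigma_0<\sigma_1<\sigma_2<\sigma_3<\ell$ such that $\gamma$ is straight outside $[\sigma_1,\sigma_2]$.

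*The speed.* Let $\nu>0$ be small, and set $\alpha=\nu^2$ and $W(s)=\gamma(\sigma(s))$. Until $\sigma$ reaches $\sigma_3$, take
$$\sigma(s)=\mathrm e^{\alpha s}p(s),\qquad p(s)=\nu\big(1+\ln(1+\mathrm e^s)\big).$$

- For $\sigma\le\sigma_0$, $\mathcal FW=\mathrm e^{\alpha s}(2p''+p')\gamma'$ is a positive multiple of $\gamma'$.
- For $\sigma_0\le\sigma\le\sigma_3$, $s$ is of order $1/\nu$. Hence $\sigma'=\nu+O(\nu^2)$, $\sigma''=O(\nu^2)$ and $\mathcal FW=\nu(\gamma'+O(\nu))$.

Beyond $\sigma_3$, continue smoothly by $\sigma''=-k(s)\sigma'$. The function $k$ rises from its value $O(\nu)$ to $\frac14$ within unit time, stays there until $\sigma'\le\alpha$, and then rises to $1$ and stays at $1$. Thus $\sigma(\infty)=\sigma_3+O(\nu)<\ell$. On this last part,
$$\mathcal FW=\big[(1-4\alpha-2k)\sigma'+\alpha(1-2\alpha)|W|\big]\gamma'.$$
Since $|W|>9$ there, the bracket is positive. It is also $O(\nu)$.

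Near $r=0$ we have $G=\nu|t|^{-\alpha}(1+\ln(1+r/|t|))\gamma'(0)$. Near $t=0$, $W$ is a nonconstant affine function of $\mathrm e^{-s}=-t/r$. Properties 1 and 2 follow.

*Convexity.* Define $Y$ along the path by $Y'=\frac13\mathrm e^{-s}\mathcal FW$. By the formulas above, $dY/d\sigma$ extends continuously to both endpoints, and its inner product with $\gamma'$ is positive throughout.

For $-\infty\le s_1<s_2\le\infty$, integration by parts shows that the two remainders $B$ between $W(s_1)$ and $W(s_2)$ are
$$I_+=\int_{s_1}^{s_2}Y'\cdot(W(s_2)-W)\,ds,\qquad I_-=\int_{s_1}^{s_2}Y'\cdot(W-W(s_1))\,ds.$$
The direction of $Y'$ is within $O(\nu)$ of $\gamma'$, so (10) gives $I_+>0$. If $\sigma(s_1)\ge\sigma_2$, the remaining path is straight and $I_->0$.

Otherwise, let $\bar\sigma=\max\{\sigma(s_1),\sigma_0\}$. Fix $\epsilon<\min\{\sigma_1-\sigma_0,\sigma_3-\sigma_2\}$ such that $\gamma'$ turns by less than $45^\circ$ on every interval of length $\epsilon$. The integrand of $I_-$ is positive as long as $\sigma\le\bar\sigma+\epsilon$, so we may assume $\sigma(s_2)>\bar\sigma+\epsilon$.

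Define $s^*$ by $\sigma(s^*)=\bar\sigma+2\epsilon/3$. The range $\bar\sigma+\epsilon/3\le\sigma\le\bar\sigma+2\epsilon/3$ contributes at least $c\,\mathrm e^{-s^*}$ to $I_-$. The range $\sigma>\bar\sigma+\epsilon$ contributes at most $C\nu\,\mathrm e^{-s^*-\epsilon/(4\nu)}$ in absolute value. These constants do not depend on $\nu$, $s_1$ or $s_2$, so $I_->0$ for small $\nu$.

Fix such a $\nu$. For nearby points, $I_\pm\ge c|W(s_1)-W(s_2)|^2$, because $\gamma'\cdot dY/d\sigma$ has a positive minimum. Positivity and compactness extend this bound to all pairs. Lemma 2.1(b) now supplies $\Phi$. ∎

In high dimension, $\mathcal L$ is close to a transport operator, and a small nonlinearity is enough. We tune one parameter to cancel an integral, a device also used by Mooney [10].

**Lemma 4.4** (Focusing with nearly isotropic costs). *There are absolute constants $C_1,D_0$ such that every dimension $D\ge D_0$ has a focusing profile of order $\frac14$ and ratio $1+C_1/\sqrt D$.*

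*Proof.* Let $\alpha=\frac14$. Fix a smooth map $U=(U_1,U_2):\mathbb R\to\mathbb R^2$ such that:

- $U_1$ is even, and $U_1'<0$ on $(0,\infty)$;
- $U_2$ is odd and positive on $(0,\infty)$, and $U_2'(0)>0$;
- $U(\xi)=\xi^{-1/4}(1,1)$ for $\xi\ge1$;
- $\int_0^1U_1=\frac43$ and $\int_0^1|U|^2>4$.

The last inequality is obtained by making $U_2$ large inside $(0,1)$. The set $E=U(\mathbb R)\cup\{0\}$ is a simple closed curve, smooth except for one right-angle corner. It is therefore chord-arc.

The function $Q=\alpha U+\xi U'$ is supported in $[-1,1]$. Integration by parts gives
$$\int Q=0,\qquad\int U\cdot Q=2-\tfrac12\int_0^1|U|^2<0.$$

For $\nu>0$, put $\epsilon=\sqrt{2/(\nu D)}$ and
$$G(r,t)=(\epsilon r)^{-\alpha}U(\xi),\qquad\xi=\frac{-t-r}{\epsilon r}.$$
Near $r=0$ this equals $(-t-r)^{-\alpha}(1,1)$, so properties 1 and 2 hold. At $r=1$, differentiation gives
$$G_t=-\epsilon^{-\alpha-1}U',\quad G_r=G_t-\epsilon^{-\alpha}Q,\quad G_{rr}=\epsilon^{-\alpha-2}(U''+\epsilon Q_\epsilon),$$
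where $Q_\epsilon=2Q'+\epsilon((\alpha+1)Q+\xi Q')$. Hence
$$\mathcal LG-G_t=\epsilon^{-\alpha}\Psi,\qquad\Psi=-Q+\nu(U''+\epsilon Q_\epsilon).$$

Since $\int Q=0$, we have $\int\Psi=0$. Let $\nu_0=-\int U\cdot Q\big/\int|U'|^2>0$. Uniformly for $\nu\in[\nu_0/2,2\nu_0]$,
$$\int U\cdot\Psi=(\nu_0-\nu)\int|U'|^2+O(D^{-1/2}).$$
For large $D$, the intermediate value theorem gives a $\nu$ in this interval with $\int U\cdot\Psi=0$.

Define $Y(U(\xi))=-\epsilon\int_{-\infty}^\xi\Psi$ and $Y(0)=0$. The two vanishing integrals say that $Y$ is continuous on $E$ and that $\oint Y\cdot dx=0$. Moreover, $|\Psi|\le C|U'|$, because $U'\ne0$ on $[-1,1]$ and $\Psi=\nu U''$ outside this interval.

By Lemma 2.1(a), $Y=\nabla\varphi$ on $E$ for some $\varphi$ with $CD^{-1/2}$-Lipschitz gradient, where $C$ is absolute. Then $\Phi(x)=\frac12|x|^2+\epsilon^{-2\alpha}\varphi(\epsilon^\alpha x)$ satisfies property 3 with the stated ratio. ∎

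We can now answer the questions of Section 3.

**Theorem 4.2** (Critical dimension and worst-case growth). *There are absolute constants $C_0,c_0>0$ such that the following hold.*

*(a) $\kappa_1=\kappa_2=\infty$.*

*(b) For every $D\ge3$,*
$$\frac2{\sqrt{\mathrm e(D+2)}}\le\kappa_D-1\le\frac{C_0}{\sqrt D}.$$
*For $\kappa>1+C_0/\sqrt D$, the overshoot $\Gamma(\mathcal G_n^D,\kappa)$ grows at least as a positive power of $n$.*

*(c) For every $\kappa>1$ and all large $N$,*
$$N^{c_0\delta^2}\le\max_{|\mathcal G|\le N}\Gamma(\mathcal G,\kappa)\le C_\kappa N^{\delta^2/4}.$$

*Proof.* Theorem 4.1 gives (a). It also gives the lower bound in (b), because $\kappa-1\ge2\delta$ and $M_D<\mathrm e(D+2)$.

For $D\ge D_0$, the rest of (b) follows from Lemmas 4.2 and 4.4. For $3\le D<D_0$, take the three-dimensional example from Lemmas 4.2 and 4.3 and repeat its costs along the extra coordinates. This leaves the trajectories and $x^\star$ unchanged, so it suffices to enlarge $C_0$.

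The upper bound in (c) is Theorem 3.1. For the lower bound, choose $D\ge D_0$ with $C_1/\sqrt D<\kappa-1$ and $D\le C\delta^{-2}$. Lemmas 4.2 and 4.4 give an overshoot of at least $cn^{1/4}$ with $(2n+1)^D$ agents. Taking the largest admissible $n$, this exceeds $N^{1/(5D)}$ for large $N$. ∎

**Remark 4.1** (Control effort). On a grid, (3) gives $|\dot x^i|\le(1+4D\,\Gamma/\underline m)R$. The control effort is therefore bounded independently of $n$ whenever $\kappa<\kappa_D$. In Lemma 4.2, $\underline m$ is fixed and the central agent travels a fixed distance during $[-2t_0,-t_0]$. Its maximum effort is thus at least $cn^\alpha R$.

## 5 Numerical Example

Theorem 4.1 guarantees size-independent overshoot whenever $\kappa<(\sqrt{M_D}+1)/(\sqrt{M_D}-1)$, and for every $\kappa$ when $D\le2$. The table evaluates this guarantee, rounded down.

| $D$ | 1 or 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
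| lower bound on $\kappa_D$ | $\infty$ | 1.81 | 1.70 | 1.43 | 1.12 |

For costs with $\kappa=1.5$, the overshoot is therefore bounded on all grids of dimension at most four. It grows polynomially on grids of sufficiently high fixed dimension. On no family of graphs does it grow faster than $N^{1/100}$, whereas the Lyapunov estimate allows $N^{1/2}$.

## 6 Conclusion

We studied the transient error of individual agents in the distributed HISO algorithm. On grids, it is bounded independently of size for all condition numbers exactly in dimensions one and two. From dimension three on, the critical condition number is $1+\Theta(D^{-1/2})$. Grids of dimension about $\delta^{-2}$ are the worst networks, up to a constant factor in the exponent. The exact values of $\kappa_D$ and of that exponent remain open.
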